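# Order-Consistent Mini-batch Sequences for Matroid Rank: Exact Hierarchies and a Tight Logarithmic Loss on Windows

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fixed training sequence should have representative mini-batches, and longer runs of it should be representative too. We ask how much these goals conflict, and we settle the question when representativeness is a matroid rank function, such as the number of distinct classes in a batch. For nested blocks there is no conflict: a hierarchy that is exactly max-min optimal at every level always exists and can be found in polynomial time. This follows from a characterization of the rank demands that a hierarchy can meet. For sliding windows there is a conflict, and its worst-case size on $n$ samples is $\Theta(\log n)$. Every matroid has a cyclic order in which every window of every length is within an additive $O(\log n)$ of the max-min optimum for that length. A loss of $\Omega(\log n)$ can be unavoidable even when counting distinct classes. For general matroids, the upper bound for windows is an existence result.

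## 1 INTRODUCTION

Large training sets are often written to disk once and then read cyclically, so any defect of the stored order recurs in every epoch. Wang et al. (2019) ask two things of such an order. Each mini-batch should score well under a monotone submodular function $f$. Groups of consecutive mini-batches should also score well, a property they call *order consistency*. They pursue both goals by recursive max-min partitioning, and illustrate them with colored samples, where $f$ counts distinct colors. They also note that a hierarchy controls the sequence only indirectly.

This raises a question that comes before any algorithm: **must anything be given up at one batch size in order to do well at the others?** There are two versions. We may score only the blocks of a hierarchy. Or we may score every *window*, meaning every run of consecutive samples, so that the batch size and the starting point can change after the data are stored.

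We answer both versions for the color count and, more generally, for every matroid rank function. Other examples are class counts capped by quotas, and the dimension spanned by the feature vectors of a batch. Our contributions are as follows: (1) we characterize when a hierarchy with prescribed block sizes can meet prescribed rank demands (Theorem 1); (2) we deduce that one hierarchy, computable in polynomial time, is exactly optimal at all levels (Theorem 2); (3) we prove that some cyclic order of the $n$ samples loses only $O(\log n)$ on all windows of all lengths (Theorem 3); (4) we prove a matching lower bound for colors, although for colors any single window length can be served with a loss of at most one (Theorem 4).

## 2 RELATED WORK

Robust submodular partitioning was applied to training data by Wei et al. (2015). For a single level, constant approximation ratios are known with cardinality constraints (Wang et al., 2021), and Boehmer (2026) obtains $0.4$ without them. The hierarchical guarantee of Wang et al. (2019) concerns the last level, needs a balance assumption, and is below $1/m$ for $m$ mini-batches. These results allow any monotone submodular $f$. We treat a smaller class and obtain exact or additive guarantees at all sizes together.

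For matroid rank, a single level is well understood through matroid partition (Edmonds and Fulkerson, 1965) and its uses in fair division (Babaioff et al., 2021; Barman and Verma, 2021). Lucet et al. (2026) study multilevel allocation with matroid rank preferences. There, an internal node is valued through the utilities of its children. Here, it is valued by the rank of the union of their bundles.

Kajitani et al. (1988) conjectured that every uniformly dense matroid of rank $r$ has a cyclic order whose windows of length $r$ are all bases. Van den Heuvel and Thomassé (2012) proved this when $r$ and $n$ are coprime. Theirs is the closest earlier result, and we use their weighted theorem as a tool. In a uniformly dense matroid a single window length decides all the others. A general matroid has many critical lengths, and their interaction causes our logarithm. We neither assume nor prove the conjecture.

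Low-discrepancy scheduling (Tijdeman, 1980) keeps each color's count in a window within a constant of its share. That still allows a constant loss *per color*, whereas we bound the total. Our lower bound combines the reduction from color counting to planar point counting (Gupta et al., 1995) with Halász's (1981) proof of Schmidt's (1972) discrepancy theorem.

## 3 MATROID RANK FOR MINI-BATCHES

Throughout, $f$ is the rank function of a matroid on $V$, given by an oracle, and $n=|V|\ge2$. Equivalently, $f$ is submodular, $f(\emptyset)=0$, and every marginal gain is $0$ or $1$. For $k$ dividing $n$, let $\Pi(V,k)$ be the set of partitions of $V$ into blocks of size $k$, and let

$$\mathrm{OPT}(k)=\max_{\pi\in\Pi(V,k)}\ \min_{A\in\pi}f(A).$$

We compare blocks and windows with a benchmark defined for every size $\ell\in[0,n]$:

$$\varphi(\ell)=\min_{Y\subseteq V}\Big\{f(Y)+\frac{\ell}{n}\,|V\setminus Y|\Big\}.\tag{1}$$

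For colors with multiplicities $\mu_1,\mu_2,\dots$, this is $\sum_c\min\{1,\mu_c\ell/n\}$.

Since $f(S)\le f(Y)+|S\setminus Y|$, any family of $\ell$-sets that covers all samples equally often has average value at most $\varphi(\ell)$. Hence $\mathrm{OPT}(k)\le\lfloor\varphi(k)\rfloor$. Likewise, in every cyclic order the windows of length $\ell$ have average value at most $\varphi(\ell)$.

Some restriction on $f$ is needed for exact results, as even additive functions show. Take $n=2m^2$ samples, of which $m-1$ have weight $m+1$, another $m+1$ have weight $1$, and the rest have weight $0$. Then $\mathrm{OPT}(m)=1$ and $\mathrm{OPT}(2m)=m+1$. If all $2m$ blocks of size $m$ have positive value, each holds exactly one nonzero sample. Any pairing of them then produces a block of value $2$.

## 4 EXACT HIERARCHICAL PARTITIONS

A *shape* is a rooted tree with a positive integer size $k_v$ at each node. The root has size $n$, and the size of an internal node is the sum of the sizes of its children. A *hierarchy* of this shape assigns sets $A_v\subseteq V$ with $|A_v|=k_v$, so that the children of each internal node partition its set. Siblings may have different sizes.

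Suppose node $v$ demands $f(A_v)\ge t_v$, for an integer $0\le t_v\le k_v$. We summarize all demands in the subtree of $v$ by one function on the nonnegative integers:

$$h_v(x)=\begin{cases}\min\{k_v-t_v+x,\ k_v\}&\text{if $v$ is a leaf},\\[2pt] \min\{k_v-t_v+x,\ \sum_{c\text{ child of }v}h_c(x)\}&\text{otherwise}.\end{cases}\tag{2}$$

It limits how many samples the subtree can absorb from a set of rank $x$. Call $A\subseteq V$ *admissible for $v$* if $|Y|\le h_v(f(Y))$ for all $Y\subseteq A$.

> **Algorithm 1: Exact Hierarchical Partitioning**
> **input:** $f$, a shape, demands $t_v$
> 1. Compute the functions $h_v$ from the leaves upward.
> 2. If $V$ is not admissible for the root, report infeasibility. Otherwise set $A_{\rm root}:=V$.
> 3. From the root downward, use matroid partition to split each internal $A_v$ into one admissible set per child.

**Theorem 1.** *For a matroid rank function $f$, a hierarchy of a given shape with $f(A_v)\ge t_v$ for all $v$ exists if and only if*
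$$|Y|\le h_{\rm root}(f(Y))\quad\text{for all }Y\subseteq V.$$
*In that case Algorithm 1 finds one in polynomial time.*

**Theorem 2.** *For every matroid rank function and every shape, the demands $t_v=\lfloor\varphi(k_v)\rfloor$ can all be met. In particular, if $k_s\mid\cdots\mid k_1\mid n$, one can compute in polynomial time nested partitions $\pi_j\in\Pi(V,k_j)$ with*
$$\min_{A\in\pi_j}f(A)=\mathrm{OPT}(k_j)=\lfloor\varphi(k_j)\rfloor\qquad(j=1,\dots,s).$$

The proofs are in Sec. A. The key point is that each $h_v$ is concave. Therefore the demands of an entire subtree, however deep, amount to a single matroid constraint.

A matroid of rank $r$ on $n$ elements is *uniformly dense* if every set $Y$ has rank at least $r|Y|/n$. In that case $\varphi(\ell)=\min\{\ell,r\}$. Theorem 2 then makes every block of size at most $r$ independent and every larger block spanning. This is the analogue for nested blocks of the conjecture of Kajitani et al.

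## 5 SEQUENCES THAT ARE CONSISTENT ON ALL WINDOWS

An optimal hierarchy does not control windows that cross block boundaries. Take $k$ equally frequent colors, with $k$ even. The blocks $(1,\dots,k)$ and $(k,\dots,1)$ are both optimal, but the window of length $k$ centered between them has only $k/2$ colors. Random shuffling also loses a constant fraction: when $k$ and $n/k$ are large, such a window misses about $k/e$ colors on average.

Our construction starts from the classical principal partition (see Fujishige, 2009). Let $V_1$ be a largest nonempty set minimizing rank divided by size. Contract it and repeat, obtaining *pieces* $V_1,V_2,\dots$. Let $f_i$ be the rank function on $V_i$ after the earlier pieces are contracted, and put

$$n_i=|V_i|,\qquad r_i=f_i(V_i),\qquad \alpha_i=r_i/n_i\in[0,1].$$

Each piece is uniformly dense because it is a minimizer. The $\alpha_i$ strictly increase because each piece is a largest minimizer. Moreover,

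$$f(S)\ge\sum_i f_i(S\cap V_i),\qquad \varphi(\lambda n)\le\sum_i\min\{r_i,\lambda n_i\}.\tag{3}$$

The first inequality follows from submodularity. For the second, take $Y$ in (1) to be the union of the pieces with $\alpha_i\le\lambda$.

We need one lemma to order a piece and another to interleave sequences.

**Lemma 1.** *A uniformly dense matroid with $N$ elements and rank $r\ge1$ has a cyclic order in which any $r-1$ consecutive elements are independent, and all but at most $\gcd(N,r)-1$ of the $N$ windows of length $r$ are bases.*

**Lemma 2.** *Let $N_1,\dots,N_q$ be positive integers with sum $n$. There is a cyclic word with $N_j$ copies of each letter $j$ such that, in every window of length $\lambda n$, the letter counts $c_j$ satisfy*
$$|c_j-\lambda N_j|\le12\ \text{ for all }j,\qquad \Big|\sum_{j\ge p}(c_j-\lambda N_j)\Big|\le20(1+\log_2n)\ \text{ for all }p.$$

Applying Lemma 2 directly to the pieces could cost a unit for each piece. We therefore collect pieces with nearly equal $\alpha_i$ into groups. Within a group we use the folklore shuffle that spaces each class evenly with a random phase. For a group $G$ write $n_G=\sum_{i\in G}n_i$ and $r_G=\sum_{i\in G}r_i$. Dyadic subintervals of $[0,1]$ are taken half-open, except that the last one of each length includes $1$.

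> **Algorithm 2: Window-Consistent Sequence**
> 1. Form the pieces. Order each by Lemma 1, or arbitrarily if its rank is zero.
> 2. For $j=\lceil\log_2n\rceil,\dots,0$, visit each dyadic interval $I$ of length $2^{-j}$. If the ungrouped pieces with $\alpha_i\in I$ have total size at least $2^j$, make them a group $G$ and set $I_G:=I$.
> 3. Sort the groups by $r_G/n_G$. Divide the $n$ cyclic positions among them by Lemma 2.
> 4. For each group, place $n_i$ equally spaced marks for each of its pieces $i$ on a circle of length one, with uniformly random phases. Copy the cyclic sequence of marks into the group's positions, with a uniformly random rotation.
> 5. Copy the order of each piece into the positions bearing its marks, with a uniformly random rotation.

All random choices are independent.

**Theorem 3.** *There is an absolute constant $C$ such that, for every matroid rank function on $n\ge2$ samples, with probability at least $1-1/n$ the cyclic order of Algorithm 2 satisfies*
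$$f(W)\ge\varphi(|W|)-C\log n\quad\text{for every window }W.$$

The proofs are in Secs. B and C. In particular, for any $k\mid n$, cutting this one sequence into batches of size $k$, from any starting point, gives value at least $\mathrm{OPT}(k)-C\log n$.

We do not prove a polynomial running time for Lemma 1, so for general matroids Theorem 3 asserts existence only. For colors, a piece is a union of equally large color classes and can be ordered round-robin. Algorithm 2 is then efficient. The constant $C$ given by our proof is large and has not been optimized.

## 6 A LOGARITHMIC LOSS IS NECESSARY

**Theorem 4.** *Let $f$ count distinct colors.*

*(a) For every coloring and every single length $\ell\in\{1,\dots,n\}$, some cyclic order has $f(W)\ge\varphi(\ell)-1$ for all windows $W$ of length $\ell$.*

*(b) There is a constant $c>0$ such that, for every sufficiently large $n$, some coloring of $n$ samples forces every cyclic order to have a window $W$ with $f(W)\le\varphi(|W|)-c\log n$.*

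The proof is in Sec. D. Part (a) shows that the benchmark is essentially attainable one length at a time. The loss in part (b) is therefore the cost of serving all lengths together. Part (b) also shows that the cyclic ordering conjecture has no extension to all matroids with a bounded additive loss against $\varphi$.

## 7 CONCLUSION

For matroid rank, order consistency costs nothing on a hierarchy and $\Theta(\log n)$ in the worst case on all windows. These results concern the partitioning objective. They do not cover general facility location functions, and we make no claim about training accuracy.

Two questions remain. One is whether Lemma 1 can be implemented in polynomial time. The other is whether the loss on a window of length $\ell$ can be reduced to $O(\log(\ell+1))$, independently of $n$. Our lower bound uses windows of length $\Theta(\sqrt n)$ and so permits this.

## References

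M. Babaioff, T. Ezra, and U. Feige. Fair and truthful mechanisms for dichotomous valuations. In *AAAI*, 2021.

S. Barman and P. Verma. Existence and computation of maximin fair allocations under matroid-rank valuations. In *AAMAS*, 2021.

K. Boehmer. Submodular max-min allocation under identical valuations. arXiv:2604.12417, 2026.

J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

J. Edmonds and D. R. Fulkerson. Transversals and matroid partition. *J. Res. Nat. Bur. Standards*, 69B, 1965.

S. Fujishige. Theory of principal partitions revisited. In *Research Trends in Combinatorial Optimization*, 2009.

P. Gupta, R. Janardan, and M. Smid. Further results on generalized intersection searching problems: counting, reporting, and dynamization. *J. Algorithms*, 19, 1995.

G. Halász. On Roth's method in the theory of irregularities of point distributions. In *Recent Progress in Analytic Number Theory*, vol. 2, 1981.

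J. van den Heuvel and S. Thomassé. Cyclic orderings and cyclic arboricity of matroids. *J. Combin. Theory Ser. B*, 102, 2012.

Y. Kajitani, S. Ueno, and H. Miyano. Ordering of the elements of a matroid such that its consecutive $w$ elements are independent. *Discrete Math.*, 72, 1988.

M. Lucet, N. Benabbou, A. Beynier, and N. Maudet. Multilevel fair allocation with matroid-rank preferences. arXiv:2512.24105, 2026.

K. Mehlhorn. Nearly optimal binary search trees. *Acta Informatica*, 5, 1975.

W. M. Schmidt. Irregularities of distribution VII. *Acta Arith.*, 21, 1972.

R. Tijdeman. The chairman assignment problem. *Discrete Math.*, 32, 1980.

S. Wang, W. Bai, C. Lavania, and J. Bilmes. Fixing mini-batch sequences with hierarchical robust partitioning. In *AISTATS*, 2019.

S. Wang, T. Zhou, C. Lavania, and J. Bilmes. Constrained robust submodular partitioning. In *NeurIPS*, 2021.

K. Wei, R. Iyer, S. Wang, W. Bai, and J. Bilmes. Mixed robust/average submodular partitioning: fast algorithms, guarantees, and applications. In *NIPS*, 2015.

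# Supplementary Material

## A PROOFS OF THEOREMS 1 AND 2

We use two classical facts.

* **Induced matroids** (Edmonds, 1970). Let $b$ be a nonnegative, nondecreasing, integer-valued submodular function. The sets $A$ with $|Y|\le b(Y)$ for all $Y\subseteq A$ are the independent sets of a matroid. Its rank function is $\rho(X)=\min\{|X|,\ \min_{Y\subseteq X}(b(Y)+|X\setminus Y|)\}$.
* **Matroid partition** (Edmonds and Fulkerson, 1965). Given matroids with rank functions $\rho_c$, a set $A$ splits into one independent set of each if and only if $|X|\le\sum_c\rho_c(X)$ for all $X\subseteq A$. A split can be found in polynomial time from independence oracles.

**Proof of Theorem 1.** By induction on (2), each $h_v$ is integer-valued, nondecreasing and concave, with $0\le h_v\le k_v$. Hence $h_v\circ f$ is nondecreasing and submodular. The sets admissible for $v$ thus form a matroid, with rank function $\rho_v$, and each has at most $k_v$ elements.

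We claim that a set $A$ of size $k_v$ supports a hierarchy meeting all demands in the subtree of $v$ if and only if $A$ is admissible for $v$.

The function $|Y|-f(Y)$ is nondecreasing in $Y$. So $f(A)\ge t_v$ is equivalent to $|Y|\le k_v-t_v+f(Y)$ for all $Y\subseteq A$. This proves the claim for leaves and accounts for the first term of (2) at internal nodes.

Let $v$ be internal. In any split of $A$ into sets $A_c$ admissible for the children, $|A_c|\le k_c$ and $\sum_ck_c=k_v$, so $|A_c|=k_c$. By induction, it remains to show that such a split exists if and only if

$$|Y|\le\sum_c h_c(f(Y))\quad\text{for all }Y\subseteq A.\tag{4}$$

If it exists, then $|Y|=\sum_c|Y\cap A_c|\le\sum_ch_c(f(Y))$.

Conversely, assume (4) and let $X\subseteq A$. If some $\rho_c(X)=|X|$, the partition condition holds for $X$. Otherwise write $\rho_c(X)=h_c(f(Y_c))+|X\setminus Y_c|$ with $Y_c\subseteq X$, and put $Y=\bigcap_cY_c$. Then

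$$\sum_c\rho_c(X)\ge\sum_ch_c(f(Y))+|X\setminus Y|\ge|X|.$$

So the split exists, and the claim follows.

Admissibility is tested by minimizing the submodular function $h_v(f(Y))-|Y|$, so Algorithm 1 runs in polynomial time. ∎

**Proof of Theorem 2.** Taking $Y=\emptyset$ in (1) gives $t_v\le k_v$. Now fix any $Y\subseteq V$. By (1),

$$k_v-t_v+f(Y)\ge k_v-\frac{k_v}{n}|V\setminus Y|=\frac{k_v|Y|}{n}.$$

The quantity $k_v|Y|/n$ is at most $k_v$ and is additive over children. Induction on (2) gives $h_v(f(Y))\ge k_v|Y|/n$ at every node. At the root this is the condition of Theorem 1. Optimality follows from $\mathrm{OPT}(k)\le\lfloor\varphi(k)\rfloor$. ∎

## B PROOF OF LEMMA 1

We use the following theorem of van den Heuvel and Thomassé (2012).

> Let a loopless matroid have positive integer weights $\omega(u)$, and let $D$ be a positive integer with $\sum_{u\in A}\omega(u)\le D\cdot\mathrm{rank}(A)$ for all $A$. Then each element $u$ can be assigned an arc $\{s(u),\dots,s(u)+\omega(u)-1\}$ of $\mathbb Z_D$ so that the elements covering any one point are independent.

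The case $r=N$ is trivial, so let $r<N$. Choose a prime $D>2N^2$, and put $\omega=\lfloor Dr/N\rfloor$ and $\omega'=Dr-N\omega$. Then $0<\omega<D$ and $0<\omega'<N$.

Add a free element $z$, so that $\mathrm{rank}(A+z)=\min\{\mathrm{rank}(A)+1,r\}$. Give $z$ weight $\omega'$ and every original element weight $\omega$. Uniform density excludes loops and gives $\omega|A|\le D\cdot\mathrm{rank}(A)$ for each set $A$ of original elements. If $A$ is not spanning, adding $z$ raises the rank by one and the weight by less than $D$. If $A$ is spanning, then $A+z$ has weight at most $Dr$. So the theorem applies. Rotate the arcs so that $s(z)=0$.

The total weight is $Dr$, and no point is covered more than $r$ times. Every point is therefore covered exactly $r$ times. Let $\sigma(x)$ count the original elements whose arcs start at $x$. Comparing the coverage of $x-1$ and $x$ gives

$$\sigma(x)-\sigma(x-\omega)=\mathbf 1[x=\omega']-\mathbf 1[x=0].$$

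Since $\omega$ generates $\mathbb Z_D$ and $\omega'\equiv-N\omega$, the function $\sigma$ is a constant plus the indicator of $\{-j\omega:1\le j\le N\}$. Its sum is $N$, so the constant is zero. Thus the original elements have distinct starting points, and we order them cyclically by these points.

The original elements covering $s(u)$ form an independent run ending at $u$. This run has length $r$, unless $z$ covers $s(u)$, in which case it has length $r-1$.

It remains to count the starting points in $[0,\omega')$. As real numbers modulo $D$,

$$-j\omega=-D\,\frac{jr}{N}+\frac{j\omega'}{N},\qquad 0<\frac{j\omega'}N\le\omega'<N.$$

If $jr/N$ is not an integer, the first term is at circular distance at least $D/N>2N$ from $0$, so the sum lies outside $[0,\omega')$. There are $\gcd(N,r)$ values of $j$ for which $jr/N$ is an integer, and $j=N$ gives the point $\omega'$. So at most $\gcd(N,r)-1$ starting points are covered by $z$. ∎

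## C PROOFS OF LEMMA 2 AND THEOREM 3

**Proof of Lemma 2.** We use weighted bisection, as in Mehlhorn (1975). Split the list of letters, of total weight $N$, into a left list, a pivot letter and a right list, so that each side has weight at most $N/2$. For each nonempty part, of weight $N'$, place $N'$ equally spaced points on a circle of length one, with all points distinct. Fill the pivot's points with its letter. Fill the points of each side with a recursively built word.

A window of $c$ points is cut out by an arc of some length $x$. Its count $c'$ for a part satisfies $|c'-xN'|\le1$. Hence $|c-xN|\le3$ and $|c'-cN'/N|\le4$.

Fix a window of length $\lambda n$ in the final word. It induces a window, possibly empty, in each recursive word. Define the error of a set of letters as the absolute difference between its count and $\lambda$ times its weight. The full list has error zero. If a list has error $E$, each of its parts has error at most $4+EN'/N$. By induction, all lists have error at most $8$ and all pivots at most $12$.

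Every letter is eventually a pivot, which gives the first bound. A suffix of the alphabet is a disjoint union of at most one list and one pivot from each of at most $1+\log_2n$ levels, which gives the second. ∎

**Proof of Theorem 3.** Fix a window $W$ of positions, of length $\lambda n$. Let $c_G$ and $c_i$ be the numbers of its positions given to group $G$ and piece $i$. The numbers $c_G$ are not random. All implied constants below are absolute.

*Step 1: few groups are close to $\lambda$.* Every piece is grouped by the end of level $j=0$. Also

$$1\le n_G|I_G|\le4.\tag{5}$$

Indeed, at the finest level $n_G\le n\le2^j$. At any other level, each half of $I_G$ has ungrouped size less than $2^{j+1}$.

Put $d_G=n_G\operatorname{dist}(\lambda,I_G)$. By (5), $d_G\ge\operatorname{dist}(\lambda,I_G)/|I_G|$. Each dyadic interval yields at most one group, so summing a geometric series at each level gives

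$$\sum_Ge^{-d_G/2}=O(\log n).\tag{6}$$

Since $r_G/n_G\in I_G$, we have $|\lambda n_G-r_G|\ge d_G$. Lemma 2 then gives

$$|c_G-r_G|\ge d_G-12.\tag{7}$$

*Step 2: the loss between groups.* By Lemma 2, if $r_G\le\lambda n_G$ then $\min\{c_G,r_G\}\ge r_G-(12-d_G)_+$. Otherwise $\min\{c_G,r_G\}\ge c_G-(12-d_G)_+$. The subtracted terms sum to $O(\log n)$ by (6).

The groups with $r_G>\lambda n_G$ form a suffix of the sorted list. So their counts $c_G$ have a sum within $O(\log n)$ of the sum of their values $\lambda n_G$. Using (3),

$$\sum_G\min\{c_G,r_G\}\ge\sum_G\min\{r_G,\lambda n_G\}-O(\log n)\ge\varphi(\lambda n)-O(\log n).$$

Define $L_G=\min\{c_G,r_G\}-\sum_{i\in G}f_i(W\cap V_i)$. These variables are independent, and (3) gives

$$f(W)\ge\varphi(\lambda n)-O(\log n)-\sum_GL_G.\tag{8}$$

If $c_G=0$ then $L_G=0$, so in Steps 3 and 4 we assume $c_G\ge1$.

*Step 3: the loss from counts within a group.* The first mark of $G$ in $W$ is a uniformly random mark, chosen independently of the phases. Condition on which mark it is, and translate it to $0$. The phases of the other pieces remain independent and uniform.

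Let $C_i(y)$ count the marks of piece $i$ in $[0,y)$. Then $|C_i(y)-yn_i|<1$ and $C_i(\alpha_i)=r_i$. There is an $x\in(0,1]$ with $c_i=C_i(x)$ for all $i\in G$.

Let $J=[y^-,y^+]$ consist of the points of $[0,1]$ within distance

$$\delta=\big(\operatorname{dist}(\lambda,I_G)+|I_G|\big)/30$$

of $I_G$. Let $Z$ count the marks of $G$ in $[y^-,y^+)$, and let $\mathcal E$ be the event $x\in J$.

Outside $\mathcal E$, either $c_i\le r_i$ for all $i\in G$ or $c_i\ge r_i$ for all $i\in G$. On $\mathcal E$, both $c_i$ and $r_i$ lie between $C_i(y^-)$ and $C_i(y^+)$. Together with (7), this gives

$$\min\{c_G,r_G\}-\sum_{i\in G}\min\{c_i,r_i\}\le Z\,\mathbf 1_{\mathcal E},\qquad Z\ge d_G-12\ \text{ on }\mathcal E.\tag{9}$$

A piece with uniform phase contributes to $Z$ a constant plus a Bernoulli variable, with total mean $n_i|J|$. The piece with a mark at $0$ contributes at most $n_i|J|+1$. By (5), $n_G|J|\le5+d_G/15$. Therefore

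$$\mathbb E\,e^{2Z}\le\exp\big(2+(e^2-1)\,n_G|J|\big)\le e^{34+d_G/2}.\tag{10}$$

*Step 4: the loss within pieces.* Let $g_i=\gcd(n_i,r_i)$, and let $a_i=n_i/g_i$ be the reduced denominator of $\alpha_i$. By Lemma 1,

$$X_i:=\min\{c_i,r_i\}-f_i(W\cap V_i)\in\{0,1\}.$$

If $X_i=1$, then $c_i\ge r_i\ge1$, and none of the $c_i-r_i+1$ runs of length $r_i$ in $W\cap V_i$ is a basis. Hence $r_i\le c_i\le r_i+g_i-2$, which implies $|x-\alpha_i|<1/a_i$. Given the outcome of line 4 of Algorithm 2, the $X_i$ are independent. Each equals $1$ with probability at most $g_i/n_i=1/a_i$, by the rotation in line 5.

Call piece $i$ *near* if $|\alpha_i-\lambda|\le30/a_i$, and let $\nu_G$ be the sum of $1/a_i$ over the near pieces of $G$. The $\alpha_i$ are distinct, so at most $61$ near pieces share a denominator. Thus

$$\sum_G\nu_G\le61(1+\ln n).\tag{11}$$

If $i\in G$ is not near, then $1/a_i<|\alpha_i-\lambda|/30\le\delta$. For such a piece, $X_i=1$ is possible only on $\mathcal E$.

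Distinct pieces $i,j\in G$ satisfy $1/(a_ia_j)\le|\alpha_i-\alpha_j|\le|I_G|$. So every piece of $G$, except possibly one with least denominator, has $1/a_i\le a_i|I_G|\le n_i|I_G|$. By (5),

$$\sum_{i\in G}1/a_i\le5.\tag{12}$$

*Step 5: all windows.* By (9), $L_G\le Z\mathbf 1_{\mathcal E}+\sum_{i\in G}X_i$. A Bernoulli variable $X$ of mean $p$ has $\mathbb E e^X\le e^{2p}$. So, by (12), the conditional expectation of $e^{L_G}$ given line 4 is at most $\exp(2\nu_G+(Z+10)\mathbf 1_{\mathcal E})$.

By (9) we also have $\mathbf 1_{\mathcal E}\le e^{Z-d_G+12}$. Now (10) yields

$$\mathbb E\,e^{L_G}\le e^{2\nu_G}\big(1+e^{22-d_G}\,\mathbb E\,e^{2Z}\big)\le e^{2\nu_G}\big(1+e^{56-d_G/2}\big).$$

By independence, (6) and (11), $\mathbb E\exp(\sum_GL_G)\le n^{C'}$ for an absolute constant $C'$. By Markov's inequality, $\sum_GL_G>(C'+3)\ln n$ has probability at most $n^{-3}$. There are at most $n^2$ windows, so a union bound and (8) complete the proof. ∎

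## D PROOF OF THEOREM 4

**Part (a).** Choose an irrational $\beta$ with $\ell-1<\beta n<\ell$. List the samples color by color, in increasing order of multiplicity. Place the $j$th sample at $j\beta\bmod1$, and read the samples around the circle.

The intervals $[j\beta,(j+1)\beta)$ abut. Hence any $\mu$ consecutive terms of the list put $\lfloor\mu\beta\rfloor$ or $\lceil\mu\beta\rceil$ points into each arc $(x-\beta,x]$.

Such an arc therefore contains every color with $\mu_c\beta\ge1$, and it repeats no other color. The $n'$ samples of the other colors are consecutive in the list, so the arc contains at least $\lfloor\beta n'\rfloor$ of them. In total it has more than $\varphi(\beta n)-1$ colors.

Each arc has at most $\ell$ points, so a window of length $\ell$ contains all points of the arc ending at its last point. Let $\beta\uparrow\ell/n$. There are finitely many orders, so one of them attains $\varphi(\ell)-1$. ∎

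**Part (b).** Let $q$ be the largest integer with $q(3q+1)/2\le n$. Use one color of each multiplicity $q+1,\dots,2q$, and give any remaining samples one more color. Then $n\ge3q^2/2$ and $n/q^2\to3/2$. Put

$$\psi(\ell)=\int_q^{2q}\min\{1,\mu\ell/n\}\,d\mu .$$

This function is $1$-Lipschitz, and $|\varphi-\psi|\le2$. For $n/(2q)<\ell<n/q$ we have $\psi''(\ell)=-n/\ell^3$. So for large $n$,

$$\frac1{2q}\le-\psi''(\ell)\le\frac2q\qquad(q\le\ell\le1.4q).\tag{13}$$

*Reduction to points in the plane.* Fix a cyclic order and extend it periodically to $\mathbb Z$. Let $s^+$ be the next position after $s$ with the same color. For real $x<y$ define

$$\Delta(x,y)=(y-x)-\#\{s\in\mathbb Z:s>x,\ s^+\le y\}-\psi(y-x).$$

The number of colors in a window is its length minus the number of pairs $(s,s^+)$ inside it. So for $q\le y-x\le1.4q$, the window $W=(\lfloor x\rfloor,\lfloor y\rfloor]$ satisfies

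$$f(W)-\varphi(|W|)=\Delta(x,y)+O(1).\tag{14}$$

Let $w=q/5$ and $Q_t=[t,t+w]\times[t+q+w,\,t+q+2w]$. On this square, $q\le y-x\le1.4q$. Windows of each length $\ell$ have average value at most $\varphi(\ell)$. Averaging over $t\in[0,n)$ therefore gives a square $Q=Q_t$ on which $\Delta$ has mean at most an absolute constant $C_0$. Write $\langle F,F'\rangle$ for the mean of $FF'$ over $Q$.

The square contains at most $w+1$ points $(s,s^+)$. Choose an integer $p$ with $2(w+1)\le2^p<4(w+1)$, and put $\kappa=2^{-p}w^2/q$. For large $n$ we have $\kappa\ge1/40$.

*Empty rectangles.* For a rectangle $R\subseteq Q$, let $\chi_R$ be the $\pm1$ checkerboard function on its four quarters, and zero elsewhere. Call $R$ *empty* if its interior contains no point $(s,s^+)$.

Inside an empty rectangle, each indicator $\mathbf 1[s>x]\,\mathbf 1[s^+\le y]$ depends on at most one variable, so it is orthogonal to $\chi_R$. So is $y-x$. The integral of $\psi(y-x)\chi_R$ has absolute value $\operatorname{area}(R)^2/16$ times an average of $-\psi''$. By (13), an empty rectangle of area $2^{-u}w^2$ satisfies

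$$4^{-u}\frac{w^2}{32q}\le|\langle\Delta,\chi_R\rangle|\le4^{-u}\frac{w^2}{8q}.\tag{15}$$

*The Riesz product.* We follow Halász (1981), choosing signs so as to force a negative deviation. For $0\le j\le p$, divide $Q$ into a $2^j\times2^{p-j}$ grid of congruent cells. At least $2^{p-1}$ cells are empty. Let $\varepsilon_j$ be the sum of $\pm\chi_R$ over the empty cells, with each sign chosen to make the inner product with $\Delta$ negative. By (15),

$$\langle\Delta,\varepsilon_j\rangle\le-\kappa/64.$$

Consider a product of two or more distinct $\varepsilon_j$, with least index $i$ and greatest index $i+d$. Take a cell $R$ of the $2^{i+d}\times2^{p-i}$ grid. On $R$, the factor $\varepsilon_{i+d}$ can vary only in $x$, the factor $\varepsilon_i$ can vary only in $y$, and the others are constant. So the product is either zero on $R$, or it equals $\pm\chi_R$ there and $R$ is empty. It therefore has mean zero. By (15), its inner product with $\Delta$ is at most $2^{-d}\kappa/8$ in absolute value.

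Let $\gamma=1/17$ and $P=\prod_{j=0}^p(1+\gamma\varepsilon_j)$. Then $P\ge0$ and $P$ has mean one. Expanding the product,

$$\langle\Delta,P\rangle\le C_0-(p+1)\frac{\gamma\kappa}{64}+(p+1)\frac\kappa8\sum_{d\ge1}\gamma^2(1+\gamma)^{d-1}2^{-d}=C_0-(p+1)\frac{\gamma\kappa}{128}.$$

Since $P$ is a probability density and $p=\Theta(\log n)$, some point of $Q$ has $\Delta\le-\Omega(\log n)$. By (14), the corresponding window proves part (b). ∎
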